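# The converse to the Lions–Stampacchia theorem in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space and $A:X\to X^*$ a continuous linear operator. We prove that the variational inequality defined by $A$ and one arbitrarily fixed right-hand side is solvable on every nonempty weakly compact convex subset of a closed convex set $C$ if and only if $A$ is pseudo-monotone on $C$ in the sense of Brezis. For reflexive $X$ this settles a problem left open by Ernst and Théra, who treated Hilbert spaces. Without assuming reflexivity, we also determine when the inequality is solvable on every nonempty bounded closed convex set and for every right-hand side. This happens exactly when $A$ is pseudo-monotone and the quadratic form induced by its skew part on the bidual is positive on $X^{**}\setminus X$.

**Mathematics Subject Classification.** 47H05, 47J20, 46B10.

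**Keywords and phrases.** Lions–Stampacchia theorem, variational inequality, pseudo-monotone operator, reflexivity.

## 1. Introduction and notation

Throughout, $X$ is a real Banach space, identified with a subspace of $X^{**}$. Duality products are written $\langle\cdot,\cdot\rangle$, and $\rightharpoonup$ denotes weak convergence. We fix a continuous linear operator $A:X\to X^*$ and define its transpose $A^t:X\to X^*$ by $\langle A^tx,y\rangle=\langle Ay,x\rangle$. For a closed convex set $K\subset X$ and $f\in X^*$, the variational inequality $\mathcal V(A,K,f)$ asks for a point $u\in K$ such that
$$\langle Au-f,v-u\rangle\ge0\qquad\forall v\in K .$$

Lions and Stampacchia [11] solved this problem for coercive operators on Hilbert spaces. Brezis [5, Thm. 24] showed that, on nonempty bounded closed convex subsets of a reflexive space, pseudo-monotonicity is enough. We call $A$ *pseudo-monotone on* a nonempty closed convex set $C$ if, for every sequence in $C$ with $u_n\rightharpoonup u$ and $\limsup_n\langle Au_n,u_n-u\rangle\le0$, one has
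$$\langle Au,u-v\rangle\le\liminf_n\langle Au_n,u_n-v\rangle\qquad\forall v\in C. \tag{1.1}$$
When $C=X$ we simply say that $A$ is pseudo-monotone.

Ernst and Théra [6, Thm. 3.1] proved a converse in Hilbert spaces: if $\mathcal V(A,K,f)$ is solvable for all nonempty bounded closed convex $K$ and all $f$, then $A$ is pseudo-monotone. They left open whether this remains true in reflexive Banach spaces. Maugeri and Raciti [12] obtained a companion result for unbounded sets. Yannakakis [14] showed that existence and uniqueness for all nonempty closed convex $K$ and all $f$ force $X$ to be isomorphic to a Hilbert space. We know of no earlier answer to the question of [6].

The proof in [6] finds an infinite dimensional subspace on which $-A$ is coercive, and takes for $K$ a piece of an ellipsoid in it. Such a subspace is isomorphic to a Hilbert space, so it need not exist. For instance, there is none for the operator $\langle Ax,y\rangle=-\sum_n x_ny_n$ on $\ell_p$, $1<p<2$, although this operator is not pseudo-monotone. We replace the ellipsoid by a set which is bounded in $\ell_1$, and which can therefore be carried into any Banach space.

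Our first result (Thm. 3.1) holds in every Banach space. Given $C$ and a single $f$, the problem $\mathcal V(A,K,f)$ is solvable for all nonempty weakly compact convex $K\subset C$ if and only if $A$ is pseudo-monotone on $C$. In particular, the question of Ernst and Théra has an affirmative answer (Cor. 3.3).

If $X$ is not reflexive, bounded closed convex sets need not be weakly compact, and a second condition appears. For $\xi\in X^{**}$ put
$$\alpha(\xi)=\langle\xi,A^*\xi\rangle,\qquad\beta(\xi)=\langle\xi,(A^t)^*\xi\rangle,$$
where $A^*:X^{**}\to X^*$ is the adjoint, $\langle A^*\xi,x\rangle=\langle\xi,Ax\rangle$. These are the diagonal values of the two Arens extensions [1] of the form $\langle Ax,y\rangle$. If a net $(x_\iota)$ in $X$ converges weak* to $\xi$, then
$$\alpha(\xi)=\lim_\iota\lim_\kappa\langle Ax_\iota,x_\kappa\rangle,\qquad\beta(\xi)=\lim_\kappa\lim_\iota\langle Ax_\iota,x_\kappa\rangle. \tag{1.2}$$
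For $\xi\in X$ both equal $\langle A\xi,\xi\rangle$. Their difference depends only on the skew part of $A$.

Our second result (Thm. 3.2) says that $\mathcal V(A,K,f)$ is solvable for all nonempty bounded closed convex $K$ and all $f$ if and only if $A$ is pseudo-monotone and $\alpha>\beta$ on $X^{**}\setminus X$. The last condition cannot be replaced by reflexivity (Example A.1). Sign conditions of this kind are familiar for monotone operators, through the work of Gossez [7] and of Bauschke and Borwein [2]. For a skew operator, ours amounts to the ultramaximal monotonicity studied in [15]. We do not assume that $A$ is monotone.

## 2. Technical propositions

The first proposition adapts the orthogonalization of [6, Prop. 2.1]. The additional point is that the construction has to stay inside $C$.

**Proposition 2.1.** *Let $C\subset X$ be nonempty, closed and convex, let $f\in X^*$, and suppose that $A$ is not pseudo-monotone on $C$. Then there are $\bar x\in C$, $a>0$ and a sequence $v_n\rightharpoonup0$ such that, for all $n$ and all $i\ne n$,*
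$$\bar x+v_n\in C,\quad\langle A\bar x-f,v_n\rangle=0,\quad\langle Av_i,v_n\rangle=0,\quad\langle Av_n,v_n\rangle=-a. \tag{2.1}$$

*Proof.* By Lemma A.2 there are $x\in C$, $a>0$ and $u_k\rightharpoonup0$ with $x+u_k\in C$ and $\langle Au_k,u_k\rangle\to-8a$. Let $E$ be the linear span of the $u_k$, and set
$$\bar x=x+\sum_{k\ge1}2^{-k-2}u_k,\qquad D=\Big\{\text{finite sums }\sum_kt_ku_k:\ |t_k|\le2^{-k-2}\Big\}.$$
Any point $x+\sum_ks_ku_k$ with $s_k\ge0$ and $\sum_ks_k\le1$ belongs to $C$. Hence $\bar x\in C$ and
$$\bar x+\tfrac12u_k+d\in C\qquad\forall k\ge1,\ \forall d\in D. \tag{2.2}$$
The set $D$ is convex and absorbing in $E$. It therefore contains a neighbourhood of $0$ in each finite dimensional subspace of $E$.

We choose vectors $y_n=\frac12u_{k_n}+d_n$ recursively, with $k_1<k_2<\cdots$. Given $y_1,\dots,y_{n-1}$, let $L:X\to\mathbb R^{2n-1}$ have as components the functionals $A\bar x-f$ and $Ay_j$, $A^ty_j$ for $j<n$. Take a finite dimensional subspace $F\subset E$ which $L$ maps bijectively onto $L(E)$, and define $r_k\in F$ by $Lr_k=-\frac12Lu_k$.

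Since $Lu_k\to0$, we have $r_k\to0$ in $F$. Thus, for all large $k$,
$$r_k\in D,\qquad\|r_k\|\le1/n,\qquad\langle A(\tfrac12u_k+r_k),\tfrac12u_k+r_k\rangle\le-a .$$
Let $k_n$ be such an index, larger than the preceding ones, and put $d_n=r_{k_n}$. Then $Ly_n=0$.

The sequence $(y_n)$ is weakly null, and $\bar x+y_n\in C$ by (2.2). The numbers $\theta_n=(a/|\langle Ay_n,y_n\rangle|)^{1/2}$ lie in $(0,1]$, so the vectors $v_n=\theta_ny_n$ have all the required properties. □

The next proposition is the heart of the paper. We denote by $(\cdot\,|\,\cdot)$, $|\cdot|$ and $(e_n)_{n\ge1}$ the scalar product, the norm and the unit vectors of $\ell_2$. As in [6], the coordinates are kept away from zero by a geometric sequence. The set itself is different: it is a translate of the weak* closed convex hull of a curve.

**Proposition 2.2.** *There is a nonempty, convex, $\sigma(\ell_1,c_0)$-compact set*
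$$P\subset\Big\{p\in\ell_1:\ p_n\ge0\ \ \forall n,\ \ \sum_np_n\le3\Big\}$$
*such that for every $p\in P$ there is $p'\in P$ with $(p\,|\,p'-p)>0$.*

*Proof.* **Step 1: the set.** Put $b_n=e_n+e_{n+1}$. Then $(b_i|b_j)$ equals $2$, $1$ or $0$ according as $|i-j|$ is $0$, $1$ or at least $2$. For $n\ge1$ and $0\le s\le1$ let
$$b(n+s)=(1-s)b_n+sb_{n+1},\qquad\Gamma_n=\{\lambda b(t):\lambda\ge0,\ n\le t\le n+1\}.$$
Thus $\Gamma_n$ is the closed convex cone generated by $b_n$ and $b_{n+1}$. Set
$$w=(3^{-n})_{n\ge1},\qquad\delta=\tfrac34,\qquad N(z)=\delta|z|+(w|z).$$
Since $|w|^2=1/8$, every $z$ with nonnegative coordinates satisfies
$$\delta|z|\le N(z)\le\tfrac54|z|. \tag{2.3}$$
Define
$$Q=\Big\{\sum_nz_n:\ z_n\in\Gamma_n,\ \sum_nN(z_n)\le1\Big\},\qquad P=w+Q .$$
A vector $z\in\Gamma_n$ has at most three nonzero coordinates, so $\|z\|_1\le\sqrt3\,|z|\le\frac52N(z)$. As $\|w\|_1=\frac12$, the set $P$ satisfies the stated inclusion. It is convex because $N$ is sublinear.

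The admissible sequences $(z_n)$ form a closed subset of the product of the compact sets $\{z\in\Gamma_n:N(z)\le1\}$. Each coordinate of $\sum_nz_n$ involves at most three terms. Hence $P$ is compact for coordinatewise convergence, which coincides with $\sigma(\ell_1,c_0)$ on bounded sets.

**Step 2: the tangents to the curve.** For $n\ge1$ and $0\le s\le1$ put
$$d_{n,s}=(2-s)b_{n+1}-(1+s)b_n .$$
From $|b(n+s)|^2=2(1-s+s^2)$ we obtain, for every $y\in\ell_2$,
$$\frac{d}{ds}\,\frac{(y\,|\,b(n+s))}{|b(n+s)|}=\frac{(y\,|\,d_{n,s})}{|b(n+s)|^3}. \tag{2.4}$$
Since $(w|b_{n+1})=\frac13(w|b_n)$, we also have
$$(w\,|\,d_{n,s})=-\tfrac13(1+4s)(w|b_n)<0. \tag{2.5}$$
For $j=n-1,\ n,\ n+1,\ n+2$, the product $(b_j|d_{n,s})$ equals respectively
$$-(1+s),\qquad-3s,\qquad3(1-s),\qquad2-s,$$
and it vanishes for all other $j$. The function $\tau\mapsto(b(\tau)|d_{n,s})$, $\tau\ge1$, is the piecewise affine interpolation of these values, and it vanishes at $t=n+s$. Consequently:

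* (F) if $s<1$, it is nonnegative for $\tau\ge t$ and positive for $t<\tau<n+3$;
* (B) if $s>0$, it is nonpositive for $\tau\le t$ and negative for $n-2<\tau<t$.

**Step 3: the form of a stationary point.** Suppose that the conclusion fails at $p=w+q$, where $q=\sum_nz_n$ as in the definition of $Q$. Then $m=(p|q)$ is the maximum of $(p|\cdot)$ on $Q$. We have $m>0$, since all coordinates of $p$ are positive.

By homogeneity, $(p|z)\le mN(z)$ on each $\Gamma_n$. Therefore
$$m=\sum_n(p|z_n)\le m\sum_nN(z_n)\le m .$$
It follows that $\sum_nN(z_n)=1$ and that $(p|z_n)=mN(z_n)$ for all $n$. In terms of the vector
$$y=p-mw=q+(1-m)w,$$
we have $(y|z)\le m\delta|z|$ on $\Gamma_n$, with equality for $z=z_n$. The coordinates of $y$ tend to zero and $m\delta>0$, so only finitely many $z_n$ are nonzero.

Grouping proportional terms, we can write
$$q=\sum_{j=1}^kq_j,\qquad q_j=\lambda_jb(t_j),\qquad\lambda_j>0,\qquad1\le t_1<\dots<t_k,$$
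where
$$\sum_{j=1}^kN(q_j)=1,\qquad(y|q_j)=m\delta|q_j|. \tag{2.6}$$
Each $t_j$ maximizes the function $\varphi(t)=(y|b(t))/|b(t)|$ on $[1,\infty)$.

**Step 4: the first point.** Write $t_1=n+s$ with $0\le s<1$. The right derivative of $\varphi$ at $t_1$ is nonpositive, so (2.4) gives
$$(1-m)(w|d_{n,s})+\sum_j(q_j|d_{n,s})\le0 .$$
By (F), every term of the sum over $j$ is nonnegative. In view of (2.5), we get $m\le1$. If $m=1$, all these terms vanish. Then (F) gives $t_j\ge n+3$ for $j>1$, so $q_1$ is orthogonal to every other $q_j$.

We can now exclude $k=1$. In that case $N(q)=1$, so $|q|\ge\frac45>\delta$ by (2.3), and
$$m=(w|q)+|q|^2=1-\delta|q|+|q|^2>1 .$$
Hence $k\ge2$.

**Step 5: the last point.** Since $t_k>1$, we may write $t_k=n+s$ with $n\ge1$ and $0<s\le1$. The left derivative of $\varphi$ at $t_k$ is nonnegative:
$$(1-m)(w|d_{n,s})+\sum_j(q_j|d_{n,s})\ge0 .$$
By (2.5), (B) and $m\le1$, all terms are nonpositive, so all of them vanish. Thus $m=1$ and $t_j\le n-2$ for $j<k$. In particular, $q_k$ is orthogonal to every other $q_j$. By Step 4, the same holds for $q_1$.

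Now $y=q$. For $j\in\{1,k\}$, relation (2.6) gives $\delta|q_j|=(q|q_j)=|q_j|^2$, that is, $|q_j|=\delta$. Hence
$$1\ge N(q_1)+N(q_k)\ge2\delta^2=\tfrac98,$$
a contradiction. □

The third proposition concerns sets which are not weakly compact. It uses a triangular system of the kind introduced by James [10]. We need Helly's lemma (see [13]): for $\xi\in X^{**}$ and a finite set $H\subset X^*$, there is $x\in X$ with $\|x\|\le\|\xi\|+1$ and $\langle h,x\rangle=\langle\xi,h\rangle$ for all $h\in H$.

**Proposition 2.3.** *Suppose that $\alpha(\xi)\le\beta(\xi)$ for some $\xi\in X^{**}\setminus X$. Then there are a nonempty bounded closed convex set $K\subset X$ and $f\in X^*$ such that $\mathcal V(A,K,f)$ has no solution.*

*Proof.* Write $\alpha=\alpha(\xi)$, $\beta=\beta(\xi)$, $\sigma=(\alpha+\beta)/2$ and $\rho=\operatorname{dist}(\xi,X)>0$. For a finite dimensional subspace $F\subset X$, the restriction of $\xi$ to the annihilator $F^\perp\subset X^*$ has norm $\operatorname{dist}(\xi,F)\ge\rho$.

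We can therefore choose recursively, first $g_n\in X^*$ and then $x_n\in X$, as follows:

* $g_n$ vanishes at $x_1,\dots,x_{n-1}$, $\ \langle\xi,g_n\rangle=1$ and $\|g_n\|\le2/\rho$;
* $\|x_n\|\le\|\xi\|+1$, and $x_n$ agrees with $\xi$ on $g_1,\dots,g_n$, on $A^*\xi$ and $(A^t)^*\xi$, and on $Ax_i$ and $A^tx_i$ for $i<n$.

For $i<n$ we obtain
$$\langle Ax_i,x_n\rangle=\langle\xi,Ax_i\rangle=\langle A^*\xi,x_i\rangle=\alpha,$$
and in the same way $\langle Ax_n,x_i\rangle=\beta$.

Fix $M>\sup_i|\langle Ax_i,x_i\rangle-\sigma|$, and set
$$z_n=2^{-n}\sum_{2^n\le i<2^{n+1}}x_i,\qquad h_n=g_{2^n}\qquad(n\ge1).$$
Then $\langle h_i,z_n\rangle$ equals $1$ for $i\le n$ and $0$ for $i>n$. Moreover,
$$\langle Az_i,z_n\rangle=\alpha,\quad\langle Az_n,z_i\rangle=\beta\quad(i<n),\qquad|\langle Az_n,z_n\rangle-\sigma|<M2^{-n}. \tag{2.7}$$
Define
$$K=\Big\{\sum_n\lambda_nz_n:\ \lambda_n\ge0,\ \sum_n\lambda_n=1\Big\},\qquad f=M\sum_i2^{-i}h_i .$$

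The set $K$ is bounded and convex. To see that it is closed, let $u^k=\sum_n\lambda^k_nz_n$ converge in norm to $u$. The tails $\sum_{n\ge i}\lambda_n^k=\langle h_i,u^k\rangle$ converge to $\langle h_i,u\rangle$ uniformly in $i$. Hence $\langle h_1,u\rangle=1$ and $\langle h_i,u\rangle\to0$. The numbers $\lambda_n=\lim_k\lambda_n^k=\langle h_n-h_{n+1},u\rangle$ are therefore nonnegative with sum $1$. It follows that $\lambda^k\to\lambda$ in $\ell_1$, so $u=\sum_n\lambda_nz_n\in K$.

Finally, take any $u=\sum_n\lambda_nz_n\in K$. By (2.7),
$$\lim_r\langle Au,z_r\rangle=\alpha,\qquad\langle Au,u\rangle=\sigma+\sum_n\lambda_n^2\big(\langle Az_n,z_n\rangle-\sigma\big).$$
Since $\langle f,z_n\rangle=M(1-2^{-n})$ and $\alpha\le\sigma$, we conclude that
$$\lim_r\langle Au-f,z_r-u\rangle=\alpha-\sigma-\sum_n\lambda_n^2\big(\langle Az_n,z_n\rangle-\sigma\big)-M\sum_n\lambda_n2^{-n}<0 .$$
So $u$ is not a solution. □

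The last proposition is the classical Galerkin argument of [5, 8], with the limit taken in the bidual.

**Proposition 2.4.** *Let $K\subset X$ be nonempty, bounded, closed and convex, and let $f\in X^*$. There are a point $\xi$ in the weak\* closure of $K$ in $X^{**}$, a number $\gamma\le\beta(\xi)$ and a sequence $(x_n)$ in $K$ with the following properties.*

*(a) $\langle Ax_n,x_n\rangle\to\gamma$. For each $i$, the sequences $(\langle Ax_i,x_n\rangle)_n$ and $(\langle Ax_n,x_i\rangle)_n$ converge, and*
$$|\langle Ax_i,x_n\rangle-\alpha(\xi)|\le2/i,\qquad|\langle Ax_n,x_i\rangle-\beta(\xi)|\le2/i\qquad(i<n).$$

*(b) If $\xi\in X$ and $\gamma\ge\langle A\xi,\xi\rangle$, then $\xi$ solves $\mathcal V(A,K,f)$.*

*Proof.* By the Hartman–Stampacchia theorem [8], a variational inequality with a continuous operator is solvable on every nonempty compact convex set of finite dimension. For each nonempty finite set $F\subset K$, let $u_F$ solve $\mathcal V(A,\operatorname{conv}F,f)$. Order these sets by inclusion, and take a subnet $(u_\iota)$ such that $u_\iota\to\xi$ weak* and $\langle Au_\iota,u_\iota\rangle\to\gamma$. Passing to the limit gives
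$$\gamma\le\langle\xi,A^tv\rangle-\langle f,v\rangle+\langle\xi,f\rangle\qquad\forall v\in K. \tag{2.8}$$
Taking $v=u_\iota$ and passing to the limit again, we get $\gamma\le\beta(\xi)$. If $\xi\in X$, then $\xi\in K$ because $K$ is weakly closed, and (b) follows from (2.8).

For (a), choose $x_n$ recursively among the $u_\iota$ so that $|\langle Ax_n,x_n\rangle-\gamma|\le1/n$ and $|\langle h,x_n\rangle-\langle\xi,h\rangle|\le1/n$ for
$$h\in\{A^*\xi,\ (A^t)^*\xi\}\cup\{Ax_i,\ A^tx_i:\ i<n\}.$$
For $i<n$, the number $\langle Ax_i,x_n\rangle$ is within $1/n$ of $\langle\xi,Ax_i\rangle=\langle A^*\xi,x_i\rangle$, which is within $1/i$ of $\alpha(\xi)$. The same reasoning applies to $A^t$. □

## 3. The main results

We begin with weakly compact sets.

**Theorem 3.1.** *Let $X$ be a real Banach space, $A:X\to X^*$ linear and continuous, $C\subset X$ nonempty, closed and convex, and $f\in X^*$. The following statements are equivalent.*

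*(i) $A$ is pseudo-monotone on $C$.*

*(ii) $\mathcal V(A,K,f)$ has a solution for every nonempty weakly compact convex set $K\subset C$.*

*Proof.* (i) ⇒ (ii). This is essentially Brezis's theorem; we include the short argument. Take $\xi$, $\gamma$ and $(x_n)$ from Proposition 2.4. As $K$ is weakly compact, $\xi\in K$. By the Eberlein–Šmulian theorem, a subsequence of $(x_n)$ converges weakly to some $x\in K$. Taking iterated limits along it in (a) gives $\langle Ax,x\rangle=\alpha(\xi)=\langle A\xi,\xi\rangle$. Lemma A.2 yields $\gamma\ge\langle Ax,x\rangle$, so $\xi$ is a solution by (b).

(ii) ⇒ (i). Suppose that $A$ is not pseudo-monotone on $C$. Take $\bar x$, $a$ and $(v_n)$ from Proposition 2.1, and $P$ from Proposition 2.2. Define
$$T:\ell_1\to X,\qquad Tp=\tfrac13\sum_np_nv_n,\qquad K=\bar x+T(P).$$
Since $v_n\rightharpoonup0$, the map $T$ is continuous from $\sigma(\ell_1,c_0)$ to the weak topology. So $K$ is nonempty, convex and weakly compact. Its points are countable convex combinations of $\bar x$ and the points $\bar x+v_n$, hence $K\subset C$.

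Let $u=\bar x+Tp\in K$. Choose $p'\in P$ with $(p\,|\,p'-p)>0$, and put $v=\bar x+Tp'$. By (2.1),
$$\langle Au-f,v-u\rangle=-\frac a9\,(p\,|\,p'-p)<0 .$$
Thus $\mathcal V(A,K,f)$ has no solution. □

We turn to arbitrary bounded closed convex sets.

**Theorem 3.2.** *Let $X$ be a real Banach space and $A:X\to X^*$ linear and continuous. The following statements are equivalent.*

*(i) $A$ is pseudo-monotone, and*
$$\langle\xi,(A-A^t)^*\xi\rangle>0\qquad\forall\xi\in X^{**}\setminus X. \tag{3.1}$$

*(ii) $\mathcal V(A,K,f)$ has a solution for every nonempty bounded closed convex set $K\subset X$ and every $f\in X^*$.*

*Proof.* The left-hand side of (3.1) is $\alpha(\xi)-\beta(\xi)$. Hence (ii) ⇒ (i) follows from Theorem 3.1, with $C=X$, and from Proposition 2.3.

(i) ⇒ (ii). We first draw a consequence from (3.1).

*Claim.* Let $(x_n)$ be a bounded sequence such that $(\langle Ax_i,x_n\rangle)_n$ and $(\langle Ax_n,x_i\rangle)_n$ converge for every $i$. Then $d_n=x_{n+1}-x_n$ has a subsequence converging weakly to some $d\in X$ with $\langle Ad,d\rangle=0$.

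Indeed, for fixed $i$ we have $\langle Ad_i,d_n\rangle\to0$ and $\langle Ad_n,d_i\rangle\to0$. By (1.2), every weak* cluster point $\eta\in X^{**}$ of $(d_n)$ satisfies $\alpha(\eta)=\beta(\eta)=0$. By (3.1), all these cluster points lie in $X$. So the set $\{d_n\}$ is relatively weakly compact, and a subsequence converges weakly to some $d$. Since $d$ is a cluster point, $\langle Ad,d\rangle=\alpha(d)=0$. This proves the claim.

Now fix $K$ and $f$, and take $\xi$, $\gamma$ and $(x_n)$ from Proposition 2.4. By (a), the claim applies to $(x_n)$, and
$$\langle Ad_n,d_n\rangle\to2\gamma-\alpha(\xi)-\beta(\xi).$$
By the claim and Lemma A.2, this limit is nonnegative. Hence
$$\frac{\alpha(\xi)+\beta(\xi)}2\le\gamma\le\beta(\xi).$$
In particular $\alpha(\xi)\le\beta(\xi)$, so $\xi\in X$ by (3.1). The first inequality now reads $\langle A\xi,\xi\rangle\le\gamma$, and $\xi$ is a solution by (b). □

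In a reflexive space, bounded closed convex sets are weakly compact. Theorem 3.1 therefore answers the question of [6].

**Corollary 3.3.** *Let $X$ be a real reflexive Banach space, $A:X\to X^*$ linear and continuous, and $f\in X^*$. Then $\mathcal V(A,K,f)$ is solvable for every nonempty bounded closed convex set $K$ if and only if $A$ is pseudo-monotone.*

In a Hilbert space, property (ii) of Theorem 3.2 passes from an operator to its adjoint [6, Cor. 3.2]. The next corollary shows that this happens exactly in the reflexive case.

**Corollary 3.4.** *Suppose that $A$ satisfies (ii) of Theorem 3.2.*

*(a) $A^t$ satisfies (ii) if and only if $X$ is reflexive. In particular, if $A$ is symmetric, then $X$ is reflexive.*

*(b) $X$ has no subspace isomorphic to $c_0$ or to $\ell_1$.*

*Proof.* (a) The operators $A$ and $A^t$ have the same quadratic form, so $A^t$ is pseudo-monotone by Lemma A.2. Replacing $A$ by $A^t$ changes the sign in (3.1). Hence both satisfy (3.1) exactly when $X^{**}\setminus X$ is empty.

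(b) By the Hahn–Banach theorem, (ii) passes to the operator $Y\to Y^*$ that $A$ induces on any closed subspace $Y$. If $Y$ is isomorphic to $c_0$, this operator is compact by Pitt's theorem. The two iterated limits in (1.2) then agree along bounded nets in $Y$, which contradicts (3.1) for $Y$.

If $(x_n)$ is equivalent to the basis of $\ell_1$, a diagonal argument gives a subsequence to which the claim in the proof of Theorem 3.2 applies. Its successive differences have no weakly convergent subsequence, by Schur's theorem. This is again a contradiction. □

## A. Appendix

We first illustrate condition (3.1) on a non-reflexive space. The operator below is a relative of the skew operators of Gossez [7] and of Bauschke, Borwein, Wang and Yao [3]. Its continuity is Young's inequality [16], whose proof we recall.

**Example A.1.** Let $1<p<2$. The James space $J_p$ consists of the null sequences $x=(x_n)_{n\ge1}$ for which, with the convention $x_0=0$,
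$$\|x\|=\sup_{0\le n_0<\dots<n_r}\Big(\sum_{k=1}^r|x_{n_k}-x_{n_{k-1}}|^p\Big)^{1/p}<\infty .$$
The finitely supported sequences are dense in $J_p$, and $J_p^{**}=J_p\oplus\mathbb R\xi_0$, where $\xi_0$ is the weak* limit of $s_n=e_1+\dots+e_n$. This is due to James [9] for exponent $2$, and holds for all exponents in $(1,\infty)$; see [4].

For finitely supported $x$ and $y$, put
$$\langle Ax,y\rangle=\sum_n(x_ny_{n+1}-x_{n+1}y_n).$$
Suppose that $\|x\|,\|y\|\le1$. The sum equals $\sum_n\det(V_n,V_{n+1})$ for the finite polygonal line with vertices $V_n=(x_n,y_n)$, which starts and ends at $0$. Deleting an interior vertex $V$ with neighbours $V'$ and $V''$ changes this sum by $\det(V-V',V''-V)$, up to sign.

When $r$ interior vertices remain, the $p$-th powers of the edge lengths, in the maximum norm, add up to at most $2$. So some interior vertex has both adjacent edges of length at most $(4/r)^{1/p}$. Deleting such vertices one at a time gives
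$$|\langle Ax,y\rangle|\le2\sum_{r\ge1}(4/r)^{2/p}<\infty .$$

Thus $A$ extends to a continuous operator $J_p\to J_p^*$ with $A^t=-A$. It is pseudo-monotone by Lemma A.2. We have $\langle As_i,s_j\rangle=1$ for $i<j$. Applying (1.2) to the sequence $x+ts_n$ gives
$$\alpha(x+t\xi_0)=t^2,\qquad\beta(x+t\xi_0)=-t^2\qquad(x\in J_p,\ t\in\mathbb R).$$
Hence $A$ satisfies both statements of Theorem 3.2, whereas the pseudo-monotone operator $-A$ satisfies neither.

We end with the standard description of linear pseudo-monotone operators. It appears in [6, Lem. A.2] for a Hilbert space $X$ and $C=X$.

**Lemma A.2.** *Let $C\subset X$ be nonempty, closed and convex. The following statements are equivalent.*

*(i) $A$ is pseudo-monotone on $C$.*

*(ii) $\liminf_n\langle A(u_n-u),u_n-u\rangle\ge0$ whenever $u_n\rightharpoonup u$ in $C$.*

*(iii) $\liminf_n\langle Au_n,u_n\rangle\ge\langle Au,u\rangle$ whenever $u_n\rightharpoonup u$ in $C$.*

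*Proof.* Let $u_n\rightharpoonup u$ and put $\rho_n=\langle A(u_n-u),u_n-u\rangle$. For each $v\in X$,
$$\langle Au_n,u_n-v\rangle=\langle Au,u-v\rangle+\rho_n+o(1).$$
The choice $v=0$ shows that (ii) and (iii) are equivalent. The same identity shows that (ii) implies (1.1). If (ii) fails, then $\rho_n$ tends to a negative limit along a subsequence. This subsequence satisfies $\limsup_n\langle Au_n,u_n-u\rangle\le0$ and violates (1.1) for $v=u$. □

## References

[1] R. Arens, The adjoint of a bilinear operation. *Proc. Amer. Math. Soc.* **2** (1951) 839–848.

[2] H.H. Bauschke and J.M. Borwein, Maximal monotonicity of dense type, local maximal monotonicity, and monotonicity of the conjugate are all the same for continuous linear operators. *Pacific J. Math.* **189** (1999) 1–20.

[3] H.H. Bauschke, J.M. Borwein, X. Wang and L. Yao, Construction of pathological maximally monotone operators on non-reflexive Banach spaces. *Set-Valued Var. Anal.* **20** (2012) 387–415.

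[4] A. Bird, G. Jameson and N.J. Laustsen, The Giesy–James theorem for general index $p$, with an application to operator ideals on the $p$th James space. *J. Operator Theory* **70** (2013) 291–307.

[5] H. Brezis, Équations et inéquations non linéaires dans les espaces vectoriels en dualité. *Ann. Inst. Fourier* **18** (1968) 115–175.

[6] E. Ernst and M. Théra, A converse to the Lions-Stampacchia theorem. *ESAIM: COCV* **15** (2009) 810–817.

[7] J.-P. Gossez, On the range of a coercive maximal monotone operator in a nonreflexive Banach space. *Proc. Amer. Math. Soc.* **35** (1972) 88–92.

[8] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations. *Acta Math.* **115** (1966) 271–310.

[9] R.C. James, Bases and reflexivity of Banach spaces. *Ann. of Math.* **52** (1950) 518–527.

[10] R.C. James, Weak compactness and reflexivity. *Israel J. Math.* **2** (1964) 101–119.

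[11] J.-L. Lions and G. Stampacchia, Variational inequalities. *Comm. Pure Appl. Math.* **20** (1967) 493–519.

[12] A. Maugeri and F. Raciti, On existence theorems for monotone and nonmonotone variational inequalities. *J. Convex Anal.* **16** (2009) 899–911.

[13] R.E. Megginson, *An Introduction to Banach Space Theory*. Springer, New York (1998).

[14] N. Yannakakis, Stampacchia's property, self-duality and orthogonality relations. arXiv:1008.4958 (2010).

[15] L. Yao, Characterizations of ultramaximally monotone operators. arXiv:1401.7428 (2014).

[16] L.C. Young, An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67** (1936) 251–282.
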